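# Tracking a Federated Posterior Takes $d^{3/2}$ Bits in Each Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed federated samplers aim to make Bayesian inference as cheap in communication as optimization. We show that this is impossible when data keep arriving, and we determine the gap. In well-conditioned Bayesian linear regression in dimension $d$, one posterior sample costs $\tilde O(d)$ bits per client, and so does keeping a point estimate accurate at all times. We give an error-feedback algorithm that keeps a *posterior sample* accurate in total variation at all times with $\tilde O(d^{3/2})$ bits per client. Resampling costs $\tilde O(d^2)$.

The exponent $3/2$ is optimal among all protocols. For every $\delta>0$, with $O(1/\delta)$ clients, the uplink must carry $d^{3/2-\delta}$ bits. So must the downlink, unless the uplink carries $d^{2-\delta}$ bits. The same bounds hold for regular strongly log-concave models after a polynomial burn-in.

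## 1 Introduction

Bayesian federated learning represents uncertainty by samples, and its main cost is communication. Karagulyan and Richtárik [1] brought error feedback from federated optimization to Langevin sampling, compressing the uplink (D-ELF), the downlink (P-ELF), or both (B-ELF). Two questions lie behind their work. Can sampling be made as cheap as optimization? Does the downlink matter as much as the uplink?

We answer both for clients that keep collecting data. At time $t$ the target is
$$\pi_t(x)\propto\exp(-F_t(x)),\qquad x\in\mathbb R^d,$$
where $F_t$ contains the losses received so far by $n$ clients. The server must always hold a point whose law is close to $\pi_t$. We call this *posterior tracking*. Our results are:

- an algorithm, codebook error feedback (CEF), that uses $\tilde O(d^{3/2})$ bits per client in linear regression, starting from the first observation (Theorem 1);
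- matching lower bounds on the exponents of both links (Theorem 2);
- both bounds for regular non-Gaussian models after a burn-in (Theorem 3).

### 1.1 Posterior tracking

Each time the amount of data doubles, the posterior gains order $d$ nats of information. A point estimate needs only a constant number of refreshes in that period. A sample becomes stale after a constant number of nats, so resampling needs order $d$ refreshes of $\tilde O(d)$ bits each.

One might hope to pay only for the information gained. The obstacle is that a new observation moves the posterior in a direction that depends on the curvature contributed by all the other clients.

### 1.2 Error feedback and channel simulation

Error feedback [2, 3, 4] compresses a residual and corrects the compression error in later messages. Channel simulation [5] makes the compression error exactly Gaussian, so that it can serve as part of the randomness of a sample. We combine them. Our compressor applies the posterior covariance to its input using a small reusable codebook. Error feedback then turns these noisy products into a Bayesian update.

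### 1.3 Related work

Compressed Langevin methods include ELF [1], Langevin-MARINA [6] and QLSD [7]. Methods with local steps are studied in [8, 9]. These works give upper bounds for a fixed target. Liu [10] proves that one Gaussian sample with condition number $\kappa$ requires $\Omega(d\log\kappa)$ bits. For gradient queries at constant condition number, sampling is harder than optimization [11], but only by a factor $d^{o(1)}$ [12]. For the communication complexity of static optimization, see [13, 14].

Our model is that of distributed monitoring [15], which has been applied to least squares in [16]. Centralized sampling from moving log-concave targets is studied in [17, 18]. We know of no earlier subquadratic upper bound or superlinear lower bound for the tracking problems considered here.

Several ingredients are borrowed. Splitting a Gaussian into pieces that are simulated separately follows [19]. The perturbed-observation update comes from the ensemble Kalman filter [20]. Feedback with geometrically shrinking quantization error appears in [21], and dyadic rebuilding goes back to [22]. The lower bound uses combinatorial rectangles [23], Talagrand's transport inequality [24], and the leave-one-out method of random matrix theory.

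### 1.4 Structure of the paper

Section 2 defines the problem and Section 3 the algorithm. Section 4 states the results, Section 5 outlines the proofs, and Section 6 concludes. The appendices contain the proofs.

## 2 Problem setup

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\tau(M)=\operatorname{tr}(M)/d$.

Throughout, $d$ is large. The number of clients $n$, the horizon $T$ and the inverse accuracy $1/\varepsilon$ are at most a fixed power of $d$. Constants $c,C$ may depend on that power and on the fixed parameters $\kappa,k,\delta$ introduced below. The symbols $\tilde O,\tilde\Omega$ hide powers of $\log d$. A quantity is *negligible* if it is smaller than every inverse power of $d$. An event has *overwhelming probability* (w.o.p.) if its complement has negligible probability.

### 2.1 Mathematical framework

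**Definition 1 (Protocol).** Each time step has polynomially many slots. In a slot, each client may send one bit to the server, and the server may broadcast one bit. Silence and computation are free. The parties may use shared randomness, independent of the data. The server outputs $X_t$ at the end of step $t$. The *uplink cost* $U$ and *downlink cost* $D$ are the worst-case total numbers of bits sent by the clients and by the server.

**Definition 2 (Tracking).** A protocol is $\varepsilon$-accurate at time $t$ if
$$\mathbb E\,\mathrm{TV}\big(\mathcal L(X_t\mid\text{data}),\pi_t\big)\le\varepsilon .$$

Outputs at different times may be dependent. The data do not depend on the outputs.

**Definition 3 (Linear model).** Let $\theta\sim N(0,I)$, $a_t\sim N(0,C_t/d)$ and $\xi_t\sim N(0,1)$ be independent. The matrices $C_t$ need not be known and satisfy $\kappa^{-1}I\preceq C_t\preceq I$. At time $t$, a predetermined client receives $a_t$ and $y_t=\langle a_t,\theta\rangle+\xi_t$. The posterior is $\pi_t=N(\mu_t,\Sigma_t)$, where
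$$H_t=I+\sum_{u\le t}a_ua_u^\top,\qquad \Sigma_t=H_t^{-1},\qquad \mu_t=\Sigma_t\sum_{u\le t}y_ua_u .$$

**Definition 4 (Regular model).** At each time $t$, client $i$ receives a convex $C^2$ loss $f_{t,i}$, with $\mathbb E\|\nabla f_{t,i}(0)\|^2\le d^{O(1)}$. The $n$-tuples of losses are i.i.d. over time. Put $f_t=\sum_if_{t,i}$ and $F_t=\sum_{u\le t}f_u$. We require that

- $I\preceq\nabla^2f_t\preceq\kappa I$;
- $\nabla^2f_t$ is $L_2$-Lipschitz, with $1\le L_2\le d^{O(1)}$;
- $\mathbb E\|\nabla f_t(\theta^\star)\|^2\le\kappa d$, where $\theta^\star$ is the zero of $\mathbb E\nabla f_t$.

## 3 The CEF algorithm

We describe the algorithm for the linear model.

### 3.1 A compressor with Gaussian error

Let $P,Q$ be matrices of the same shape, with $d$ rows. A *codebook of size $K\le d^{O(1)}$* for $(P,Q)$ consists of the pairs $(Pz_{ij},Qz_{ij})$ for $i\le K$ and $j\le\lceil\log^2d\rceil$. The $z_{ij}$ are independent standard Gaussian vectors. Every party stores the codebook.

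Let $v$ be a sum of vectors held by the clients, and let $\sigma>0$. Each client uploads the inner products of its summand with the vectors $Qz_{ij}$. For each $i$, the server scans $j=1,2,\ldots$ and accepts $j$ with probability
$$\min\Big\{1,\exp\Big(\frac{\langle v,Qz_{ij}\rangle}{\sigma\sqrt K}-1\Big)\Big\}.$$
It broadcasts the first accepted index $j(i)$, or $j(i)=1$ if there is none. All parties then form
$$\mathcal C_\sigma(v)=\frac{\sigma}{\sqrt K}\sum_{i\le K}Pz_{i,j(i)} .$$
Each party sends $\tilde O(K)$ numbers.

**Proposition 1.** *If $v$ is fixed and $\|Q^\top v\|^2\le\sigma^2K/\log^2d$, then the law of $\mathcal C_\sigma(v)$ is at negligible TV distance from $N(PQ^\top v,\sigma^2PP^\top)$.*

The law includes the randomness of the codebook. Since Definition 2 concerns one time at a time, a codebook can be reused at different times.

### 3.2 Codebooks for a moving covariance

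Let $S=\lceil\sqrt d\rceil$. For $h=1,2,4,\ldots$, *epoch* $h$ consists of the $hS^2$ times following $u_h=(h-1)S^2$. It is divided into $S$ *windows* of length $N=hS$.

A *block* $B=(u',u'']$ is a dyadic interval of windows within an epoch. Its weight $w_B$ is its number of windows. Let $A_B$ have rows $a_t^\top$, $t\in B$, and set
$$P_B=-\Sigma_{u''}A_B^\top,\qquad Q_B=\Sigma_{u'}A_B^\top,\qquad\text{so that}\quad P_BQ_B^\top=\Sigma_{u''}-\Sigma_{u'} .$$
Each epoch also has a *root block*, with $P_B=h^{-1/2}I$, $Q_B=h^{1/2}\Sigma_{u_h}$ and $w_B=S$.

For a window $(u,u+N]$, let $\mathcal B(u)$ contain the root and the $O(\log d)$ blocks in the binary decomposition of $(u_h,u]$. Then
$$\sum_{B\in\mathcal B(u)}P_BQ_B^\top=\Sigma_u,\qquad \sum_{B\in\mathcal B(u)}w_B\le2S. \tag{1}$$
We write $R_u=\sum_{B\in\mathcal B(u)}P_BP_B^\top$.

### 3.3 Error feedback

Fix a small constant $\eta>0$. Put $\rho=1-\eta/2$ and $\sigma_l=\rho^l/\log d$. The number of stages is $J=O(\log d)$, and $\zeta$ is an inverse power of $d$. These parameters are chosen in Appendix B.1.

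> **Algorithm 1: CEF**
>
> *When a block $B$ ends (for a root, when its epoch starts):*
>
> 1. The parties compute $J$ independent codebooks of size $K_B=w_B\lceil\log^9d\rceil$ for $(P_B,Q_B)$. Call the compressors $\mathcal C^{B,1},\ldots,\mathcal C^{B,J}$.
>
> *When a window $(u,u+N]$ starts:*
>
> 2. The parties draw and share $X'\sim N\big(\mu_u,\ \Sigma_u-\sum_{l\le J}\sigma_l^2R_u\big)$.
>
> *At an update time $t$ in this window, with $(A,y)$ the data received in $(u,t]$:*
>
> 3. The clients draw $\xi'\sim N(0,I)$ and set $r_1=y+\xi'-AX'$. Each client stores its own coordinates.
> 4. For $l=1,\ldots,J$:
>    - the parties compute $Y_l=\sum_{B\in\mathcal B(u)}\mathcal C^{B,l}_{\sigma_l}(\eta A^\top r_l)$;
>    - the clients set $r_{l+1}=(1-\eta)r_l-AY_l$.
> 5. The server outputs $X'+\sum_lY_l$ plus independent $N(0,\zeta^2I)$ noise.

Updates occur at the first time of epoch $h$ and then every $\lceil c\varepsilon^2h\rceil$ steps. The output is unchanged between updates. Every transmitted number is clipped and rounded to $O(\log d)$ bits.

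## 4 Complexity of posterior tracking

### 4.1 The linear model

We first record two baselines. For comparison, an exact posterior sample has $\mathbb E[F_t(X)-\min F_t]=d/2$.

**Proposition 2.** *In the linear model:*

*(a) An $\varepsilon$-accurate sample at one prescribed time can be produced with each party sending $\tilde O(d)$ bits.*

*(b) Points $x_t$ with $\mathbb E[F_t(x_t)-\min F_t]\le\varepsilon d$ for all $t\le T$ can be maintained with each party sending $\tilde O(d/\varepsilon)$ bits.*

**Theorem 1.** *In the linear model with $T\ge d$, CEF is $\varepsilon$-accurate at every $t\le T$. Each party sends*
$$\tilde O\big(\sqrt d\,\min\{T,\ d/\varepsilon^2\}\big)$$
*bits in total. The algorithm runs in polynomial time and needs no shared randomness.*

The cost is $\tilde O(d^{3/2})$ for fixed $\varepsilon$ and any polynomial horizon. When $T=O(d)$, it is $\tilde O(d^{3/2})$ for any inverse polynomial $\varepsilon$.

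**Theorem 2.** *Consider the linear model with $C_t=I$ and $T=2d$, with observations assigned to $n\le d$ clients in turn. Suppose a protocol is $1/10$-accurate at every $t\le T$.*

*(a) If $n\ge k$ for a fixed $k\ge2$, then $U=\tilde\Omega\big(d^{3/2-1/(2k)}\big)$.*

*(b) Fix $0<\delta<1/2$. If $n\ge3\lceil2/\delta\rceil$ and $U\le d^{2-\delta}$, then $D\ge d^{3/2-\delta}$.*

### 4.2 Regular models

**Theorem 3.** *(a) Fix $\varepsilon>0$. There is a protocol that, in every regular model, is $\varepsilon$-accurate whenever $L_2^2d^2\log d\le t\le T$. Each party sends $\tilde O(d^{3/2})$ bits.*

*(b) Let $d\le T_0\le d^{O(1)}$. Suppose a protocol is $1/10$-accurate on $[T_0,4T_0]$ in every regular model with $\kappa=6$. Then both conclusions of Theorem 2 hold.*

### 4.3 Discussion on the communication complexity

| Task (linear model, fixed $n\ge2$, $\varepsilon=1/10$) | Bits | Reference |
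|---|---|---|
| One sample | $\tilde O(d)$ | Proposition 2(a) |
| Point estimate at all times | $\tilde O(d)$ | Proposition 2(b) |
| Tracking by resampling | $\tilde O(d^2)$ | Proposition 2(a), Lemma 4 |
| Tracking by CEF | $\tilde O(d^{3/2})$ | Theorem 1 |
| Tracking by any protocol | $\tilde\Omega(d^{3/2-1/(2n)})$ | Theorem 2 |

Two clients already give a polynomial separation between sampling and optimization. With more clients, the trade-off between the links is determined on the scale of exponents. Uploading all the data in Theorem 2 gives $U=\tilde O(d^2)$ and $D=0$, so Theorems 1 and 2 imply the following.

**Corollary 1.** *In the setting of Theorem 2, let $n\to\infty$ with $n=d^{o(1)}$, and let $x,y\ge0$. The costs $U\le d^{x+o(1)}$ and $D\le d^{y+o(1)}$ are jointly achievable if and only if*
$$x\ge2\qquad\text{or}\qquad\min\{x,y\}\ge3/2 .$$

Thus additional uplink does not lower the downlink exponent until the uplink exponent reaches that of the whole data set. The lower bounds apply to every choice of compressors, local steps and warm starts.

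## 5 General scheme of the proofs

For the upper bound, Proposition 1 and (1) let us replace step 4 by the *ideal process*
$$Y_l=\eta\Sigma_uA^\top r_l+G_l,\qquad G_l\sim N(0,\sigma_l^2R_u)\text{ independent}. \tag{2}$$
The compression errors $G_l$ supply exactly the covariance withheld in step 2. Write $\Gamma=A\Sigma_uA^\top$.

**Lemma 1.** *In the ideal process,*
$$X'+\sum_{l\le J}Y_l=X^\star-\Sigma_uA^\top(I+\Gamma)^{-1}r_{J+1},$$
*where $X^\star$ has law $\pi_t$ given the data.*

For the lower bound, we show that accurate samples must correlate with a product of matrices held by different clients. Fix $k\ge2$ and put
$$m=\lfloor\sqrt d/\log d\rfloor,\qquad s=\lfloor d/m\rfloor .$$
Suppose the clients form $k$ groups whose inputs are independent given a variable $\Xi$, which includes all the protocol's randomness. Given $\Xi$, group $g$ holds a $\beta_gd\times d$ matrix $A_g$ with i.i.d. $N(0,1/d)$ entries, where $1/(4k)\le\beta_g\le1$. Define
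$$W_g=A_g^\top A_g-\beta_gI,\qquad W=W_k\cdots W_1 .$$

**Proposition 3.** *Let $V$ be a $\Xi$-measurable $d\times m$ matrix with $\|V\|\le C\sqrt s$ w.o.p. Let $\lambda_j$ be deterministic with $c\le|\lambda_j|\le C$, and let $\chi=o(1)$. Suppose the server computes $Z_1,\ldots,Z_m$ such that, for each $j$, with probability at least $3/4$,*
$$\|Z_j\|\le C\sqrt d,\qquad \|V^\top W^\top Z_j-\lambda_js\,e_j\|\le\chi s . \tag{3}$$
*Then $U=\tilde\Omega(d^{3/2-1/(2k)})$. If moreover $0<\delta<1/2$, $k=3\lceil2/\delta\rceil$ and $U\le d^{2-\delta}$, then $D\ge d^{3/2-\delta}$.*

Condition (3) forces the conditional mean of $W$ given the transcript to have order $m$ singular values above $d^{-1/4}$. That mean factorizes over the groups. With few bits, each factor is small outside a subspace of low dimension, and these losses multiply.

The next lemma verifies (3) for exact samples. In Theorem 2, split the clients into $k$ nearly equal groups. Let $A_g$ contain the covariates that group $g$ receives up to time $d$. Put
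$$t_j=d+js,\qquad v_j=\sum_{t_{j-1}<t\le t_j}\xi_ta_t,\qquad V=[v_1,\ldots,v_m].$$

**Lemma 2.** *Let $X_0^\star,\ldots,X_m^\star$ be coupled arbitrarily, with $X_j^\star\sim\pi_{t_j}$ given $\theta$ and the data. For suitable $\lambda_j$ and $\chi$ as in Proposition 3, each $Z_j=X_j^\star-X_{j-1}^\star$ satisfies (3) with probability $1-o(1)$, uniformly in $j$.*

## 6 Conclusion

Keeping a posterior sample up to date costs about $\sqrt d$ times more than keeping a point estimate, and about $\sqrt d$ times less than resampling. Error feedback with bidirectional compression attains the optimal exponent on both links.

### 6.1 Future work

Our bounds leave three questions open. For fixed $n$ they differ by $d^{1/(2n)}$, and for polynomial $n$ they do not determine the dependence on $n$. For non-Gaussian models we have no subquadratic algorithm before the burn-in. Finally, codebook reuse requires data that are independent of past outputs, which excludes Thompson sampling.

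## A Proofs of the propositions

### A.1 Some technical lemmas

We use three standard facts [24, 25]. In them, $N(0,I/d)$ may have any dimension.

- **(G1)** If $x\sim N(0,I/d)$ and $f$ is 1-Lipschitz, then $\mathbb P(f(x)>\mathbb Ef+r)\le e^{-dr^2/2}$. Consequently, any centered Gaussian vector satisfies $\|x\|^2\le\log^2d\cdot\mathbb E\|x\|^2$ w.o.p.
- **(G2)** Let an $a\times b$ matrix, $b\le a$, have i.i.d. $N(0,1/d)$ entries. With probability at least $1-2e^{-r^2/2}$, its singular values lie within $(\sqrt b+r)/\sqrt d$ of $\sqrt{a/d}$.
- **(G3)** $\mathcal W_2^2(\nu,N(0,I/d))\le\frac2d\,\mathrm{KL}(\nu\,\|\,N(0,I/d))$, where $\mathcal W_2$ is the Wasserstein distance.

For real $r>0$, let $\mathsf a_r(M)$ be the operator-norm distance from $M$ to the matrices of rank at most $r$. Then
$$\mathsf a_{r+r'}(M+M')\le\mathsf a_r(M)+\mathsf a_{r'}(M'),\qquad \mathsf a_{r+r'}(MM')\le\mathsf a_r(M)\,\mathsf a_{r'}(M'),$$
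and $\mathsf a_r(M)\le\min\{\|M\|_F/\sqrt r,\ \|M\|_*/r\}$. Let $\|M\|_{(q)}$ be the sum of the $q$ largest singular values. It is a norm, and $\mathsf a_q(M)\le\|M\|_{(q)}/q$.

**Lemma 3.** *In the linear model, the following event $\mathcal G$ holds w.o.p.: $\|a_t\|\le2$ for all $t\le T$, and $c_0hI\preceq H_t\preceq C_0hI$ whenever $t\le T$ lies in epoch $h$ or equals $u_h$.*

*On $\mathcal G$, the parties can compute $\mu_u$, or apply $\Sigma_u$ or $A_B^\top A_B$ to a vector, with $\tilde O(d)$ bits each. If they can apply a positive definite $M$ at this cost, and know bounds of constant ratio on its spectrum, they can also apply $M^{\pm1/2}$. The error can be any prescribed inverse power of $d$, provided the inputs are polynomially bounded.*

**Lemma 4.** *In the linear model, if $u\le t$ lie in epoch $h$, then $\mathbb E\,\mathrm{KL}(\pi_t\|\pi_u)$ and $\mathbb E[F_t(\mu_u)-\min F_t]$ are at most $C(t-u)/h$.*

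**Lemma 5.** *If $\nu$ is a law for $A_g$ with relative entropy at most $b$ with respect to its Gaussian law, then*
$$\mathsf a_r(\mathbb E_\nu W_g)\le C\Big(\sqrt{\tfrac b{rd}}+\tfrac b{rd}\Big)\qquad\text{for all } r>0 .$$

**Lemma 6.** *Let $\alpha=o(1)$ with $\alpha^2d\ge1$. Let $\Pi,\Pi'$ be fixed orthogonal projections of rank at most $\alpha^2d$. For Gaussian $A_g$ and every integer $q\ge1$,*
$$\mathbb E\exp\Big(\frac{\alpha d}{16}\big(\|\Pi'W_g\Pi\|_{(q)}-C\alpha q\big)\Big)\le2 .$$

### A.2 Proof of Proposition 1

Put $w=Q^\top v/(\sigma\sqrt K)$, so $\|w\|\le1/\log d$. Let $\varphi$ be the standard Gaussian density. An accepted candidate has unnormalized density $\varphi(z)\min\{1,e^{\langle w,z\rangle-1}\}$. This equals $e^{\|w\|^2/2-1}\varphi(z-w)$ on $\{\langle w,z\rangle\le1\}$ and is smaller elsewhere.

The complement of that set has negligible $N(w,I)$-mass. Hence a candidate is accepted with probability at least $1/3$, and some candidate is accepted w.o.p. The selected vectors are independent over $i$ and negligibly far from $N(w,I)$. For exact $N(w,I)$ vectors, the output is Gaussian with mean $\sigma\sqrt K\,Pw=PQ^\top v$ and covariance $\sigma^2PP^\top$. ∎

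### A.3 Proof of Proposition 2

We first convert numerical error to TV error. Suppose $X^\star\sim N(\mu,H^{-1})$, $\hat X$ is coupled with it, and $z$ is an independent standard Gaussian. The Gaussian KL formula and Pinsker's inequality give
$$\mathrm{TV}\big(\mathcal L(\hat X+\zeta z),N(\mu,H^{-1})\big)\le\mathbb E\min\{1,\|\hat X-X^\star\|/\zeta\}+\zeta^2\|H\|_F . \tag{4}$$
For (a), compute $\mu_t+\Sigma_t^{1/2}z'$ by Lemma 3, with $z'$ standard Gaussian, and apply (4). For (b), recompute $\mu_u$ at the first time of epoch $h$ and then every $\lceil c\varepsilon dh\rceil$ steps. There are $O(1/\varepsilon)$ recomputations in each of $O(\log d)$ epochs, and Lemma 4 bounds the error. Outputs are clipped to polynomial norm, so the exceptional events contribute negligibly. ∎

### A.4 Proof of Proposition 3

We treat each group as one party and give $\Xi$ to everyone. We may assume $\chi s\ge1$. Put $\Delta_j=V^\top W^\top Z_j-\lambda_js\,e_j$, and call $j$ *good* if (3) holds. By Markov's inequality, at least $m/2$ indices are good with probability at least $1/2$.

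**Step 1: verification.** We will take conditional means, so failed outputs must first be identified. Add to $\Xi$ fresh vectors $\phi_a\sim N(0,I_m)$, $a\le\lceil\log^2d\rceil$. Extend the protocol by passing each $V\phi_a$ through groups $1,\ldots,k$ in order, with group $g$ multiplying by $W_g$. Each coordinate is sent with $O(\log d)$ bits. This adds $O(d\log^3d)$ bits to each link.

W.o.p., the server can now evaluate $\langle\Delta_j,\phi_a\rangle$ to within $1$ whenever $\|Z_j\|\le C\sqrt d$. It *accepts* $j$ if $\|Z_j\|\le C\sqrt d$, $\|V\|\le C\sqrt s$, and these values have root mean square at most $3\chi s$. W.o.p., the exact root mean square lies between $\|\Delta_j\|/2$ and $2\|\Delta_j\|$ for all $j$. In that case every good index is accepted, and every accepted index has $\|\Delta_j\|\le8\chi s$.

Let $\mathcal F$ be generated by $\Xi$ and the extended transcript. A bar denotes conditional expectation given $\mathcal F$. The accepted set $\mathcal J$ is $\mathcal F$-measurable. For $j\in\mathcal J$ we always have $\|\Delta_j\|\le d^{O(1)}(1+\|W\|)$. By Cauchy–Schwarz, the exceptional event contributes negligibly in expectation. Markov's inequality then shows that, w.o.p.,
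$$\|V^\top\bar W^\top Z_j-\lambda_js\,e_j\|\le9\chi s\qquad\text{for all }j\in\mathcal J .$$

**Step 2: $\bar W$ has many large singular values.** Suppose $|\mathcal J|\ge m/2$. Let $Z$ and $\Lambda$ have columns $Z_j$ and $\lambda_js\,e_j$, for $j\in\mathcal J$. Then $\mathsf a_{m/8}(Z)\le C\sqrt d$, and
$$cs\le\mathsf a_{3m/8}(\Lambda)\le\mathsf a_{m/8}(\Lambda-V^\top\bar W^\top Z)+\|V\|\,\mathsf a_{m/8}(\bar W)\,\mathsf a_{m/8}(Z)\le C\chi s+C\sqrt{sd}\;\mathsf a_{m/8}(\bar W).$$
Since $s/\sqrt d\to\infty$, with probability at least $1/3$ we have
$$\mathsf a_{m/8}(\bar W)\ge d^{-1/4}. \tag{5}$$

**Step 3: the uplink.** A *record* lists the bits sent on a link, with their senders and slots. Set
$$U^+=(U+d)\log^5d,\qquad D^+=(D+d)\log^5d .$$
The extended protocol has at most $e^{U^+/2}$ uplink records and $e^{D^+}$ downlink records.

Fix $\Xi$. For a downlink record $\mathsf r$, let $\psi_g^{\mathsf r}$ be the sequence of replies that group $g$ would give to $\mathsf r$, with silence wherever the protocol is undefined. It depends only on that group's input. By induction over slots, a possible transcript with downlink record $\mathsf r$ occurs exactly when every $\psi_g^{\mathsf r}$ equals the replies in that transcript. Thus each transcript corresponds to a product set, and
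$$\bar W=\bar W_k\cdots\bar W_1 . \tag{6}$$

Given $\Xi$, the uplink record determines the transcript. Hence the realized product set has conditional probability at least $e^{-U^+}$, except with probability $e^{-U^+/2}$. The conditional law of each $A_g$ then has relative entropy at most $U^+$.

Apply Lemma 5 with $r=m/(8k)$, and put $x^2=U^+/(rd)$. Equations (5) and (6) give $d^{-1/4}\le(C(x+x^2))^k$. Therefore $U^+\ge c\,md\cdot d^{-1/(2k)}$. Since $k\ge2$, this proves the first claim.

**Step 4: the downlink.** Let $k=3k'$ with $k'=\lceil2/\delta\rceil$. Suppose $U\le d^{2-\delta}$ and $D<d^{3/2-\delta}$. Put $\alpha=d^{-\delta/5}$ and $q=\lfloor m/(8k')\rfloor$.

For each fixed downlink record $\mathsf r$, define $\bar W_g^{\mathsf r}=\mathbb E[W_g\mid\Xi,\psi_g^{\mathsf r}]$. Let $\Pi_g^{\mathsf r}$ project onto the eigenvectors of its $\lfloor\alpha^2d\rfloor$ eigenvalues of largest absolute value. At the realized record, $\bar W_g^{\mathsf r}=\bar W_g$, and we write $\Pi_g$ for the projection.

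For fixed $\mathsf r$ and $\Xi$, the projections $\Pi_1^{\mathsf r},\Pi_3^{\mathsf r}$ are independent of the input of group 2. By Jensen's inequality, Lemma 6 remains true with $\bar W_2^{\mathsf r}$ in place of $W_2$. Markov's inequality gives
$$\mathbb P\big(\mathsf a_q(\Pi_3^{\mathsf r}\bar W_2^{\mathsf r}\Pi_1^{\mathsf r})>(C+16)\alpha\big)\le2e^{-\alpha^2qd}.$$
We have $D^+=o(\alpha^2qd)$. A union bound over records therefore shows that $\mathsf a_q(\Pi_3\bar W_2\Pi_1)\le C\alpha$ w.o.p.

Since $U^+\le\alpha^4d^2$, Lemma 5 gives $\|\bar W_g(I-\Pi_g)\|\le C\alpha$ w.o.p. Also $\|\bar W_g\|\le C$ w.o.p., because $\mathbb E(\|W_g\|-10)_+$ is negligible by (G2). Thus
$$\|\bar W_3\bar W_2\bar W_1-\bar W_3\Pi_3\bar W_2\Pi_1\bar W_1\|\le C\alpha ,$$
and so $\mathsf a_q(\bar W_3\bar W_2\bar W_1)\le C\alpha$.

The same argument applies to each of the $k'$ consecutive triples of groups. By (6), w.o.p.,
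$$\mathsf a_{m/8}(\bar W)\le(C\alpha)^{k'}\le Cd^{-2/5}.$$
This contradicts (5). ∎

## B Proofs of the main theorems

### B.1 Proof of Theorem 1

We work on $\mathcal G$. For a non-root block $B=(u',u'']$, we have $P_BP_B^\top\preceq\Sigma_{u''}$. Hence every block $B\in\mathcal B(u)$, including the root, satisfies
$$P_BP_B^\top\preceq C\Sigma_u,\qquad \|Q_B\|_F^2\le Cw_BN/h^2. \tag{7}$$
It follows that $R_u\preceq C\log d\cdot\Sigma_u$.

We have $\|\Gamma\|\le\|\Sigma_u\|\|H_t\|\le C_0/c_0$. Choose $\eta=(1+C_0/c_0)^{-1}$. For large $d$,
$$\sigma_l^2R_u\preceq\rho^{2l}\Sigma_u,\qquad\sum_l\sigma_l^2R_u\preceq\Sigma_u/2 .$$
Thus step 2 is well defined, and Lemma 3 implements it.

**Cost.** Each codeword costs $\tilde O(d)$ bits by Lemma 3. For a non-root block, each client draws the coordinates of $z_{ij}$ attached to its own observations and uploads its part of $A_B^\top z_{ij}$. The server draws $z_{ij}$ for the root.

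The blocks of an epoch have total weight $O(S\log S)$, and there are $S$ windows. Steps 1 and 2 therefore cost $\tilde O(Sd)$ per epoch. By (1), an update costs $\tilde O(S)$. There are $O(\log d)$ epochs and $\tilde O(\min\{T,d/\varepsilon^2\})$ updates. This gives the stated bound.

**The residual decays.** Fix an update time and consider the ideal process (2). Condition only on the covariates. All residuals are then centered Gaussian vectors.

We have $r_1=A(\theta-X')+\xi+\xi'$, where $\xi$ is the observation noise in $(u,t]$. Since $\operatorname{Cov}(\theta-X')\preceq2\Sigma_u$, we get $\operatorname{Cov}(r_1)\preceq2(I+\Gamma)$. Moreover,
$$r_{l+1}=\big(I-\eta(I+\Gamma)\big)r_l-AG_l. \tag{8}$$
Thus $\varsigma_l=\|\operatorname{Cov}(r_l)\|^{1/2}$ satisfies $\varsigma_{l+1}\le(1-\eta)\varsigma_l+C\rho^l$. As $\rho>1-\eta$, induction gives $\varsigma_l\le C\rho^l$.

**The codebooks are large enough.** The matrix $A$ is independent of $Q_B$, so $\mathbb E[\|AQ_B\|_F^2\mid Q_B]\le N\|Q_B\|_F^2/d$. Apply (G1) to $Q_B^\top A^\top r_l$ given the covariates, and to $AQ_B$ given $Q_B$. With (7), we obtain w.o.p.
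$$\|\eta Q_B^\top A^\top r_l\|^2\le C\rho^{2l}\log^4d\cdot\frac{w_BN^2}{dh^2}\le C\rho^{2l}w_B\log^4d\le\frac{\sigma_l^2K_B}{\log^2d}.$$
This is the hypothesis of Proposition 1.

Given the data, the codebooks of stage $l$ are independent of $X'$, $\xi'$ and the earlier stages of this update. We can therefore couple the exact-arithmetic algorithm with the ideal process, stage by stage, so that they agree w.o.p.

**Accuracy.** Choose an inverse polynomial $\zeta$ with $\zeta^2\|H_T\|_F=o(\varepsilon)$ on $\mathcal G$. Then choose $J=O(\log d)$ so that $\|r_{J+1}\|=o(\varepsilon\zeta)$ w.o.p. Since $\|\Sigma_uA^\top(I+\Gamma)^{-1}\|\le1$, Lemma 1 places $X'+\sum_lY_l$ within $o(\varepsilon\zeta)$ of an exact sample.

To account for rounding, use the same uniform variables for the acceptance decisions in the rounded and exact algorithms. All transmitted quantities are polynomially bounded w.o.p. While the decisions agree, numerical errors grow by at most a polynomial factor: the residual recursion is stable for given $Y_l$, and $1/\sigma_J$ is polynomial. Acceptance probabilities are 1-Lipschitz in their exponents. Hence, with $O(\log d)$ bits per number, all decisions agree and the outputs differ by $o(\varepsilon\zeta)$, except with probability $o(\varepsilon)$.

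By (4), the expected TV error at an update time is $o(\varepsilon)$. At any other time, the last update is at most $c\varepsilon^2h$ steps old. Lemma 4 and Pinsker's inequality bound the additional error by $\varepsilon/2$. ∎

### B.2 Proof of Theorem 2

Use the groups and the matrix $V$ of Lemma 2. For part (b), take $k=3\lceil2/\delta\rceil$. Each group has at least $n/(2k)$ clients, each with at least $d/(2n)$ of the first $d$ observations. Thus $\beta_g\ge1/(4k)$.

Let $\Xi$ consist of $\theta$, all observations after time $d$, and the protocol's randomness. Given $\Xi$, the groups' inputs are independent and the $A_g$ are Gaussian. The matrix $V$ is $\Xi$-measurable. It is the transposed design matrix times a matrix whose columns are noise vectors with disjoint supports of size $s$. Hence $\|V\|\le C\sqrt s$ w.o.p.

Given the data, the outputs are independent of $\theta$. We can therefore couple each $X_{t_j}$ with an $X_j^\star$ as in Lemma 2, with disagreement probability at most $1/10$. Then $Z_j=X_{t_j}-X_{t_{j-1}}$ satisfies (3) with probability at least $4/5-o(1)$. Proposition 3 gives both claims. ∎

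### B.3 Proof of Theorem 3

**(a)** We treat one interval $u\le t<2u$ with $u\ge L_2^2d^2\log d$. There are $O(\log d)$ such intervals. All $O_P$ bounds below are uniform in the times involved.

At time $u$, run gradient descent and broadcast a point $x_0$ within $1/u$ of the minimizer of $F_u$. This costs $\tilde O(d)$ bits per party. Define
$$H=\nabla^2F_u(x_0)/u,\qquad b_t=-\nabla F_t(x_0),\qquad \nu_t=N\big(x_0+H^{-1}b_t/t,\ H^{-1}/t\big).$$
Strong convexity and $\mathbb E\|\nabla F_u(\theta^\star)\|^2\le\kappa du$ give $\|x_0-\theta^\star\|=O_P(\sqrt{d/u})$. Comparing gradients at $x_0$ and $\theta^\star$ then gives
$$\|b_t\|=O_P(\sqrt{du}),\qquad\|b_t-b_{t'}\|=O_P\big(\sqrt{d|t-t'|}\big). \tag{9}$$

A variance bound in Frobenius norm shows that $\|\nabla^2F_t(\theta^\star)/t-\nabla^2F_u(\theta^\star)/u\|=O_P(\sqrt{d/u})$. Therefore, simultaneously for all $x$,
$$\|\nabla F_t(x)+b_t-tH(x-x_0)\|\le tL_2\|x-x_0\|\Big(\|x-x_0\|+O_P\big(\sqrt{d/u}\big)\Big).$$
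The left side is $\|\nabla\log(\nu_t/\pi_t)(x)\|$. Under $\nu_t$, the $L^4$ norm of $\|x-x_0\|$ is $O_P(\sqrt{d/u})$. Since $F_t$ is $t$-strongly convex, the Bakry–Émery log-Sobolev inequality yields
$$\mathrm{KL}(\nu_t\|\pi_t)\le\frac1{2t}\,\mathbb E_{\nu_t}\|\nabla\log(\nu_t/\pi_t)\|^2=O_P(L_2^2d^2/u)=o_P(1).$$

It remains to track $\nu_t$. Build one codebook for $P=Q=H^{-1/2}$, of size $K=\lceil\sqrt d\log^3d\rceil$, using the series in the proof of Lemma 3. Every $\lceil u/\sqrt d\rceil$ steps, compute $H^{-1}b_{t'}$ at the current time $t'$. Every $\lceil u/(d\log d)\rceil$ steps, with $t'$ the latest such time, output
$$x_0+H^{-1}b_{t'}/t+\mathcal C_{1/\sqrt t}\big((b_t-b_{t'})/t\big).$$
Each of these three tasks costs $\tilde O(d^{3/2})$ bits per party.

By (9), $\|b_t-b_{t'}\|^2/t=O_P(\sqrt d)$. With probability $1-o(1)$, Proposition 1 therefore applies and the output is negligibly far from $\nu_t$. If $t''$ is the last update before $t$, then (9) and the Gaussian KL formula give
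$$\mathrm{TV}(\nu_t,\nu_{t''})=O_P\big(\sqrt{d(t-t'')/u}\big)=o_P(1).$$
Rounding is handled by (4), as in Appendix B.1. The expected TV error is $o(1)$.

**(b)** Give clients $g=1,\ldots,k$ independent $\lfloor d/k\rfloor\times d$ matrices $A_g$ with $N(0,1/d)$ entries. At every time, client $g$ receives the loss $\frac12\|A_gx\|^2$. Client 1 additionally receives $\frac12\|x\|^2-\langle\omega_t,x\rangle$, with $\omega_t\sim N(0,I)$ i.i.d. Other clients receive zero.

W.o.p., $H=I+\sum_gA_g^\top A_g\preceq6I$, and the model is then regular given the matrices. With $b_t=\sum_{u\le t}\omega_u$, the target is $N(H^{-1}b_t/t,H^{-1}/t)$. Let $\Xi$ contain all $\omega_t$ and the protocol's randomness. Put $N=\lceil T_0/m\rceil$, $t_j=(m+j)N\in[T_0,4T_0]$, and
$$v_j=\frac{b_{t_j}-b_{t_{j-1}}}{\sqrt{mN}},\qquad Z_j=\frac{t_jX_{t_j}-t_{j-1}X_{t_{j-1}}}{\sqrt{mN}} .$$
The $v_j$ are independent $N(0,I/m)$ vectors, so $\|V\|\le C\sqrt s$ w.o.p.

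For exact samples, $Z_j=H^{-1}v_j+G_j-G_{j-1}$. Given the data, each $G_j$ is centered Gaussian with covariance at most $2I$. Hence $\|Z_j\|\le C\sqrt d$ w.o.p., and
$$\langle Z_j,Wv_i\rangle=\mathbf 1_{i=j}\,\frac dm\,\tau(H^{-1}W)+O_{L^2}(\sqrt s).$$
The matrix $H$ has the form of $H_t$ in the linear model with $t=k\lfloor d/k\rfloor$. By (11) below, $\tau(H^{-1}W)$ is within $o_P(1)$ of a deterministic number bounded away from zero. Since $\sqrt{ms}=o(s)$, exact samples satisfy (3) with probability $1-o(1)$. Couple the outputs with exact samples as in Appendix B.2 and apply Proposition 3. ∎

## C Proofs of the lemmas

### C.1 Proof of Lemma 1

Given the data, $X^\circ=X'+\sum_lG_l$ has law $\pi_u$ and is independent of $\xi'$. Summing (8) over $l$ gives
$$(I+\Gamma)\,\eta\sum_{l\le J}r_l=y+\xi'-AX^\circ-r_{J+1}.$$
Let $M=\Sigma_uA^\top(I+\Gamma)^{-1}$. By (2), the claimed identity holds with $X^\star=X^\circ+M(y+\xi'-AX^\circ)$. This vector is Gaussian with mean $\mu_u+M(y-A\mu_u)=\mu_t$ and covariance
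$$(I-MA)\Sigma_u(I-MA)^\top+MM^\top=\Sigma_u-MA\Sigma_u=\Sigma_t .\qquad∎$$

### C.2 Proof of Lemma 2

Let $A^{(j)}$ be the $s\times d$ matrix of covariates in $(t_{j-1},t_j]$, and write $\Sigma^{(j)}=\Sigma_{t_j}$. By (G2), the operator norms of these matrices and of the $W_g$ have bounded moments of every fixed order.

**Fluctuations.** Condition on the covariates. Then $X_j^\star\sim N(0,I)$, since a posterior sample has the prior as its marginal law. In particular, $\|Z_j\|\le4\sqrt d$ w.o.p.

The vector $X_j^\star$ is jointly Gaussian with the observation noise, and $\mathbb E[X_j^\star\xi_t]=\mathbf 1_{t\le t_j}\Sigma^{(j)}a_t$. Thus $\langle X_j^\star,Wv_i\rangle$ has mean
$$\mathbf 1_{i\le j}\operatorname{tr}\big(A^{(i)}\Sigma^{(j)}WA^{(i)\top}\big).$$
By Wick's formula, its variance is at most $2\|WA^{(i)\top}\|_F^2$, which has expectation $O(s)$.

So $V^\top W^\top Z_j$ is within $O_{L^2}(\sqrt{ms})=o(s)$ of its conditional mean, however the samples are coupled. The coordinates $i>j$ of that mean vanish.

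**Coordinates $i<j$.** By the Woodbury identity and Cauchy–Schwarz,
$$\big|\operatorname{tr}\big(A^{(i)}(\Sigma^{(j)}-\Sigma^{(j-1)})WA^{(i)\top}\big)\big|\le\|A^{(j)}\Sigma^{(j-1)}A^{(i)\top}\|_F\,\|A^{(j)}\Sigma^{(j-1)}WA^{(i)\top}\|_F .$$
The matrix $A^{(j)}$ is independent of the other factors, and $\mathbb E\|A^{(j)}M\|_F^4\le3(s\|M\|_F^2/d)^2$ for fixed $M$. Each such coordinate is therefore $O_{L^2}(s^2/d)$. Together they contribute $O_{L^2}(\sqrt m\,s^2/d)=o(s)$.

**Coordinate $j$.** Fix $u\le t\le2d$. Let $M$ be a function of the covariates other than $a_u$, whose norm has bounded moments. Put $\Sigma'=(H_t-a_ua_u^\top)^{-1}$ and $\gamma_t=\mathbb E\,\tau(\Sigma_t)$. The Sherman–Morrison formula gives
$$a_u^\top\Sigma_tMa_u=\frac{a_u^\top\Sigma'Ma_u}{1+a_u^\top\Sigma'a_u}=\frac{\tau(\Sigma_tM)}{1+\gamma_t}+O_{L^1}(d^{-1/2}). \tag{10}$$
The second equality uses three facts:

- $\operatorname{Var}(a_u^\top M'a_u)\le2\|M'\|^2/d$ for fixed $M'$.
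- $\Sigma'-\Sigma_t$ has rank one and norm at most one.
- $\operatorname{Var}\tau(\Sigma_t)=O(1/d)$, by the preceding fact and the Efron–Stein inequality.

Jensen's inequality and $\mathbb E\,\tau(H_t)\le3$ give $1/3\le\gamma_t\le1$.

Suppose $H_t$ includes all rows of all $A_g$. Sum (10) over the rows of $A_g$, with $M=W_k\cdots W_{g+1}$. This gives
$$\tau(\Sigma_tMW_g)=-\frac{\beta_g\gamma_t}{1+\gamma_t}\,\tau(\Sigma_tM)+O_{L^1}(d^{-1/2}).$$
Applying this for $g=1,\ldots,k$, we obtain
$$\tau(\Sigma_tW)=\gamma_t\prod_{g=1}^k\Big(-\frac{\beta_g\gamma_t}{1+\gamma_t}\Big)+O_{L^1}(d^{-1/2}). \tag{11}$$

Finally, sum (10) over $t_{j-1}<u\le t_j$, with $t=t_j$ and $M=W$. Coordinate $j$ of the conditional mean is $s(\lambda_j+O_{L^1}(d^{-1/2}))$, where $\lambda_j$ is the main term of (11) divided by $1+\gamma_{t_j}$. Thus $c\le|\lambda_j|\le1$. All errors are $o(s)$ in $L^1$, uniformly in $j$. Markov's inequality gives (3) for $\chi$ tending to zero slowly enough. ∎

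### C.3 Proof of Lemma 3

Bernstein's inequality on a $1/4$-net of the sphere gives
$$\|H_t-\mathbb EH_t\|\le C\big(1+\sqrt{t/d}\big)$$
with probability at least $1-2e^{-d}$. The spectrum of $\mathbb EH_t$ lies in $[1+t/(\kappa d),\,1+t/d]$, and $H_t\succeq I$. In epoch $h$, we have $h\le1+t/d\le8h$. Together with (G1) and a union bound over $t$, this proves that $\mathcal G$ holds w.o.p.

Multiplication by $H_u$ or $A_B^\top A_B$ takes one broadcast vector and one vector from each client. Computing $\sum_{t\le u}y_ta_t$ takes one vector from each client. If $caI\preceq M\preceq aI$, the power series in $I-M/a$ for $M^{-1}$ and $M^{\pm1/2}$ converge geometrically. They have bounded coefficients, and $I-M/a$ is a contraction. So $O(\log d)$ terms and $O(\log d)$ bits per coordinate suffice. ∎

### C.4 Proof of Lemma 4

Let $A$ contain the covariates in $(u,t]$, and condition on all covariates. The expected KL divergence is the conditional mutual information between $\theta$ and the new responses. It equals
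$$\tfrac12\log\det(I+A\Sigma_uA^\top)\le\tfrac12\operatorname{tr}(A\Sigma_uA^\top).$$
The vector $\mu_t-\mu_u$ is centered with covariance $\Sigma_u-\Sigma_t$. So the expected excess loss is $\frac12\operatorname{tr}(H_t(\Sigma_u-\Sigma_t))=\frac12\operatorname{tr}(A\Sigma_uA^\top)$. By independence and Lemma 3, this trace has expectation at most $(t-u)\,\mathbb E\,\tau(\Sigma_u)\le C(t-u)/h$. ∎

### C.5 Proof of Lemma 5

By (G3), we can write $A_g=A'+E$ under $\nu$, with $A'$ Gaussian and $\mathbb E\|E\|_F^2\le2b/d$. Then
$$\mathbb E_\nu W_g=\mathbb E[A'^\top E+E^\top A']+\mathbb E[E^\top E].$$
The first term has Frobenius norm at most $2(\mathbb E\|A'\|^2)^{1/2}\sqrt{2b/d}\le C\sqrt{b/d}$. The second has nuclear norm at most $2b/d$. Bound $\mathsf a_{r/2}$ of each term and add. ∎

### C.6 Proof of Lemma 6

Let $p=\lfloor\alpha^2d\rfloor$, and let $Y$ be the restriction of $A_g$ to a $2p$-dimensional subspace containing both ranges. It is a $\beta_gd\times2p$ Gaussian matrix, with $2p\le\beta_gd$. Let $f(Y)$ be the Euclidean norm of the $q$ largest deviations of its singular values from $\sqrt{\beta_g}$, or of all of them if $q>2p$.

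The singular value vector is 1-Lipschitz in Frobenius norm, and hence so is $f$. By (G2), $\mathbb Ef\le C\alpha\sqrt q$. Since $\beta_g\le1$ and $\alpha\le1$,
$$\|\Pi'W_g\Pi\|_{(q)}\le\|Y^\top Y-\beta_gI\|_{(q)}\le2\sqrt q\,f+f^2\le\alpha q+\frac{2f^2}\alpha\le C\alpha q+\frac4\alpha(f-\mathbb Ef)_+^2 .$$
Integrating the tail bound (G1) gives $\mathbb E\exp\big(d(f-\mathbb Ef)_+^2/4\big)\le2$, which proves the claim. ∎
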